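# Online $k$-Way Matching with Delays under Tightened and Relaxed Triangle Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

In $k$-way Min-cost Perfect Matching with Delays ($k$-MPMD), requests arrive online in a known $n$-point space and must be partitioned into groups of $k$. The cost is the sum of the group costs and the waiting times. Melnyk, Wang and Wattenhofer obtained a competitive ratio of $O(\log n)$ on $H$-metrics. They asked what happens, even for $k=2$, if the triangle inequality is tightened or relaxed.

We answer this question for the inequality $d(u,z)\le\alpha\max\{d(u,v),d(v,z)\}$ and its $k$-point version, which $H$-metrics satisfy with $\alpha=2$. For every fixed $k$, we prove matching lower and upper bounds on the worst-case randomized ratio against an oblivious adversary. For every $\alpha<2$ the ratio is bounded independently of $n$. In particular, all ultrametrics admit a constant ratio. For $1\le\alpha\le2$ the ratio is $\Theta(\Lambda/\log\Lambda)$, where $\Lambda=2+\min\{1/(2-\alpha),\log_2 n\}$. For every fixed $\alpha>2$ it is $\Theta(n^{\log_2\alpha-1})$.

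## 1 Introduction

A gaming platform that seats $k$ players at a table has to put a price on their differences. If the price depends on whether the players share a data center, a region or only a continent, it is an ultrametric. If it depends on their ratings, it might be the square root of the rating gap, the gap itself, or its square. These choices obey triangle inequalities of different strength. This paper determines how that strength affects the trade-off between good matches and short waits.

The trade-off was formalized for two players by Emek, Kutten and Wattenhofer [6], and Azar, Chiplunkar and Kaplan [3] obtained a ratio of $O(\log n)$ on $n$-point metrics. Melnyk, Wang and Wattenhofer [12] extended this bound to every fixed $k$, for a class of group costs that they call $H$-metrics. Their paper ends with a question about its axioms: would a weaker or a stronger triangle inequality lead to different algorithms? They note that this is unexplored even for $k=2$, and they expect a relaxed coefficient to have little effect.

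We measure the inequality by the coefficient $\alpha$ in
$$d(u,z)\le\alpha\cdot\max\{d(u,v),d(v,z)\}.$$
Ultrametrics have $\alpha=1$, metrics have $\alpha=2$, and the $q$-th power of a metric has $\alpha=2^q$. For fixed $k$, linear delays and a space known in advance, the best randomized ratio on the worst $n$-point space is as follows. Logarithms are to base 2.

| Coefficient | Competitive ratio |
|---|---|
| fixed $\alpha<2$ | $\Theta(1)$ |
| $1\le\alpha\le2$, uniformly in $\alpha$ | $\Theta(\Lambda/\log\Lambda)$, where $\Lambda=2+\min\{1/(2-\alpha),\log n\}$ |
| fixed $\alpha>2$ | $\Theta(n^{\log\alpha-1})$ |

Any fixed tightening therefore removes the dependence on $n$ from the bound of [12], and our lower bound shows how much remains. To our knowledge, no constant ratio was known even for $k=2$ on hierarchically separated trees. Any fixed relaxation makes the ratio polynomial.

Sections 3 and 4 define the problem and the spaces. Section 5 proves the lower bounds. Section 6 reduces our spaces to powers of ordinary metrics, and Section 7 gives one algorithm that meets all the lower bounds. The proofs for Sections 6 and 7 are in the appendix.

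## 2 Related Work

For $k=2$, the first algorithm [6] used exponential timers on a random tree. Azar et al. [3] gave an $O(h)$-competitive algorithm for trees of height $h$, which yields $O(\log n)$ in general. They also proved a lower bound of $\Omega(\sqrt{\log n})$ on the line, which Ashlagi et al. [2] raised to $\Omega(\log n/\log\log n)$. Constant ratios were known for trees of bounded height [3], including two-point spaces [7].

In terms of the number $m$ of requests, Dufay and Wattenhofer [5] obtained a deterministic ratio of $O(\log^5m)$. Ahmadian et al. [1] and Kuo [10] improved it to $O(\log m)$. These algorithms do not need to know the space.

For general $k$ on $H$-metrics, the randomized bound of [12] was followed by deterministic ratios of $O(k^2m)$ by Kakimura and Nakayoshi [9] and $O(k^3\log m)$ by Ahmadian et al. [1].

Convex [11] and concave [4] *time* costs have been studied. We keep the time cost linear and vary the *space* cost. Our reduction is the classical metrization of quasi-metrics by Frink [8], applied to a power of the distance; see also [13].

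## 3 The $k$-MPMD Problem

A set $V$ of $n$ points and a function $d:V^k\to[0,\infty)$ are given in advance. A finite sequence $R$ of requests arrives over time at points of $V$, and $|R|$ is a multiple of $k$. A request is *open* from its arrival until it is matched. At any moment an algorithm may irrevocably match $k$ open requests, and it must eventually match all of them.

The *space cost* is the sum of $d$ over the locations of the matched groups. The *time cost* is the integral of the number of open requests. The total cost is their sum. A randomized algorithm $\mathcal{ALG}$ is $c$-competitive if
$$\mathbb E[\mathrm{cost}_{\mathcal{ALG}}(R)]\le c\cdot\mathrm{cost}_{\mathcal{OPT}}(R)$$
for every sequence $R$ fixed in advance, where $\mathcal{OPT}$ is the offline optimum.

## 4 Generalized Metrics with a Coefficient

Let $\mathrm{elem}(S)$ be the set of points that occur in the tuple $S$. For $\alpha\ge1$, we call $d$ an *$H_\alpha$-metric* if it satisfies four axioms. The first three are those of [12].

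- **$\Pi$.** The function $d$ is invariant under permutations of its arguments.
- **$O_D$.** We have $d(S)=0$ if and only if $|\mathrm{elem}(S)|=1$.
- **$\mathcal S_H$.** If $\mathrm{elem}(S)\subsetneq\mathrm{elem}(S')$, then $d(S)\le d(S')$. If the two sets are equal, then $d(S)\le(k-1)d(S')$.
- **$\Delta_\alpha$.** For all $a\in V$ and $1\le i<k$,
$$d(v_1,\dots,v_k)\le\alpha\cdot\max\{d(v_1,\dots,v_i,a,\dots,a),\ d(a,\dots,a,v_{i+1},\dots,v_k)\}.$$

The axiom $\Delta_H$ of [12] has the sum of the same two terms on its right-hand side. Hence every $H$-metric is an $H_2$-metric.

**Example 1.** Let $\delta$ be a metric on $V$ and let $q>0$. Then $d(S)=\mathrm{diam}_\delta(S)^q$ is an $H_{2^q}$-metric. Indeed, the two tuples on the right of $\Delta_\alpha$ share the point $a$, so their diameters add up to at least the diameter on the left. If $\delta$ is an ultrametric, then $d$ is an $H_1$-metric.

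Let $\mathrm{CR}(k,\alpha,n)$ be the supremum, over $n$-point $H_\alpha$-metrics, of the optimal randomized competitive ratio.

**Theorem 1.** *Fix $k\ge2$ and let $n\ge4$.*

*(a) For $1\le\alpha\le2$, let $\Lambda=2+\min\{1/(2-\alpha),\log n\}$, with $1/0=\infty$. Then $\mathrm{CR}(k,\alpha,n)=\Theta(\Lambda/\log\Lambda)$, with constants that depend only on $k$.*

*(b) For $\alpha>2$, we have $\mathrm{CR}(k,\alpha,n)=\Theta(n^{\log\alpha-1})$, with constants that depend only on $k$ and $\alpha$.*

## 5 Impossibility Results

Both constructions use Example 1 on a line. By Yao's principle, it suffices to compare the expected costs of $\mathcal{OPT}$ and of a deterministic algorithm on a random input.

### 5.1 Impossibility Result for Tightened Inequalities

**Theorem 2.** *Let $r\ge1$ be an integer, let $N=(2kr)^r$, and let $0<q\le1$ satisfy $N^{1-q}\le2$. On $V=\{0,1/N,\dots,1\}$ with $d=\mathrm{diam}^q$, every randomized algorithm has ratio at least $r/12$.*

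The idea of using successively coarser phases on a line comes from [2, 3]. We use independent random residues in the phases, which handles all $k$ at once.

Let $N_i=(2kr)^{r-i}$. For $0\le i<r$, cut $[0,1)$ into $N_i$ equal half-open intervals. Let $f_i:\mathbb R\to\mathbb Z_k$ take an independent uniform value on each of them, and vanish outside $[0,1)$. For a function $f:\mathbb R\to\mathbb Z_k$ and $v\in V$, define
$$\partial f(v)=\big(f(v)-f(v-1/N)\big)\bmod k\ \in\{0,\dots,k-1\}.$$

The input consists of phases $0,\dots,r-1$. Phase $i$ lasts for time $1/N_i$. At its start, $\partial f_i(v)$ requests arrive at every point $v$. At the start of phase $0$, another $3k$ requests arrive at every point. Thus the number of phase-$i$ arrivals in $[0,z]$ is congruent to $f_i(z)$ modulo $k$, and each phase brings a multiple of $k$ requests.

**Lemma 1.** *On every such input, $\mathcal{OPT}$ pays at most $3$.*

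*Proof.* We describe a solution that keeps exactly $\partial(-f_{i+1}-\dots-f_{r-1})(v)$ requests open at $v$ during phase $i$. In the last phase this number is zero. At most $N_{i+1}+1\le2N_{i+1}$ points are occupied in phase $i$, so its time cost is at most $2kN_{i+1}/N_i=1/r$.

At the start of a phase $i\ge1$, the number of old and new requests at $v$ is congruent to the number we want to keep. The surplus is matched at $v$ for free.

At time $0$, let $f=f_0+\dots+f_{r-1}$, with values in $\{0,\dots,k-1\}$. The number of requests at $v$ that we must match exceeds $2k$ and is congruent to $\partial f(v)$. For every $v$ with $f(v)\ne0$, match $f(v)$ requests at $v$ with $k-f(v)$ requests at $v+1/N$. At each point this uses fewer than $2k$ requests and leaves a multiple of $k$ to be matched for free. The space cost is at most $N\cdot N^{-q}\le2$. ∎

**Lemma 2.** *Every deterministic algorithm pays at least $1/4$ in expectation in each phase.*

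*Proof.* Consider phase $i$. Let $g(z)$ be the number of open requests in $[0,z]$, modulo $k$, just after the arrivals. Then $g$ is the sum of $f_i$ and a function independent of $f_i$.

The number $N_i$ is even, so we can group the intervals into consecutive pairs. For $z$ in the left interval of a pair, put $z'=z+1/N_i$, and call $z$ *bad* if $g(z)\ne g(z')$. Each such $z$ is bad with probability $1-1/k$. The bad points therefore have expected measure at least $1/4$.

Call a point *crossed* if it lies in $[\min S,\max S)$ for a group $S$ matched during the phase. If $z$ is bad and neither $z$ nor $z'$ is crossed, then some request in $(z,z']$ stays open throughout the phase.

Since $\mathrm{diam}(S)\le\mathrm{diam}(S)^q$, the measure of the crossed points is at most the space cost of the phase. A request that stays open accounts for a set of $z$ of measure at most $1/N_i$, and it pays time cost $1/N_i$. So the cost of the phase is at least the measure of the bad points. ∎

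The two lemmas prove Theorem 2. For the lower bound in Theorem 1(a), we may assume that $\Lambda$ is large, since every ratio is at least $1$. Put $q=\log\alpha$, so that $1-q=\Theta(2-\alpha)$. Choose the largest $r$ with
$$r\log(2kr)\le\min\{1/(1-q),\ \log(n-1)\}.$$
Then $r=\Omega(\Lambda/\log\Lambda)$. Adding unused points of the line brings the size of the space to exactly $n$.

### 5.2 Impossibility Result for Relaxed Inequalities

**Theorem 3.** *Let $q>1$. On $V=\{0,\dots,n-1\}$ with $d=\mathrm{diam}^q$, every randomized algorithm has ratio at least $(n-1)^q/n$.*

*Proof.* We stretch the two-pattern construction of [12] along a path. Let $\tau=1/(kn)$ and $\pi=\tau/(n-1)^q$. At time $0$, present $k$ requests at every point. With probability $\pi$, present at time $\tau$ one request at $0$ and $k-1$ requests at $n-1$.

A deterministic algorithm that keeps a request open until time $\tau$ pays at least $\tau$. Any other algorithm pays $(n-1)^q$ with probability $\pi$. In both cases the expected cost is at least $\tau$.

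Without the second pattern, $\mathcal{OPT}$ pays nothing. With it, $\mathcal{OPT}$ can wait until time $\tau$ at cost $1$. For each $i<n-1$, it then matches one request at $i$ with $k-1$ requests at $i+1$. This leaves $k$ requests at each end, which are matched for free. The expected cost of $\mathcal{OPT}$ is at most $\pi n$. ∎

Taking $q=\log\alpha$ gives the lower bound in Theorem 1(b).

## 6 Reduction to Powers of a Metric

Example 1 is general enough for the upper bounds. The following theorem is proved in Appendix A.

**Theorem 4.** *Let $d$ be an $H_\alpha$-metric on $n$ points, with $\alpha>1$, and let $0<q\le1$. There is a metric $\delta$ on $V$ such that, for all $S\in V^k$,*
$$\frac{\mathrm{diam}_\delta(S)^q}{k-1}\ \le\ d(S)\ \le\ \alpha^{2+\lceil\log k\rceil}\,n^{\max\{0,\,\log\alpha-q\}}\,\mathrm{diam}_\delta(S)^q.$$

## 7 An Algorithm for the $k$-MPMD Problem on $H_\alpha$-Metrics

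Let $(V,\delta)$ be a finite metric space, let $0<\varepsilon\le1/2$ and $q=1-\varepsilon$, and let a group cost $\mathrm{diam}_\delta^q$. By rescaling distances and time, we may assume that distinct points are at distance at least $1$. The algorithm has an integer parameter $1\le L\le1/\varepsilon$ that trades time cost for space cost.

An *edge* is a pair of points. For an edge set $F$, we write $\mathrm{len}(F)$ for its total $\delta$-length.

### 7.1 Counting Modulo $k$

It suffices to maintain a vector $\hat x\in\mathbb Z_k^V$, initially zero. An arrival at $v$ adds $1$ to $\hat x(v)$. A *move* from $u$ to $v$ subtracts an arbitrary amount from $\hat x(u)$ and adds it to $\hat x(v)$. Its *price* is $\delta(u,v)^q$.

**Lemma 3.** *Any online sequence of moves can be turned online into a matching whose space cost is at most $k$ times the total price, and which has at most $4k\,|\mathrm{supp}\,\hat x|$ open requests at all times.*

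The algorithm plans on a second vector $x\in\mathbb Z_k^V$, the *ledger*, which receives the same arrivals. We call moves in the ledger *transfers*. They wait in queues and are applied to $\hat x$ in batches. Thus $\hat x$ is always $x$ with the queued transfers undone. We write $U=\mathrm{supp}\,x$ and $x(C)=\sum_{v\in C}x(v)$.

### 7.2 Ticks, Memory and Clusters

Put
$$s_j=2^j,\qquad w_j=s_j^q,\qquad B=\lceil\log(1/\varepsilon)\rceil+12,\qquad\theta=1/B^2.$$
Let $J$ be a multiple of $L$ with $s_J>4\,\mathrm{diam}_\delta(V)$. For $1\le j\le J$, *ticks of level $j$* occur according to independent Poisson processes. Their rates $\lambda_j$ are defined by
$$\sum_{j\ge i}\lambda_j=\theta/w_i\qquad(1\le i\le J).$$

The *memory* consists of edge sets $M_0\subseteq\dots\subseteq M_{J+1}$, initially empty. The sets $M_0$ and $M_1$ will always be empty. Let $\delta_j$ be the shortest-path distance on $V$ when edges in $M_j$ have length zero and all other edges have their $\delta$-length. Then $\delta=\delta_0\ge\delta_1\ge\cdots$.

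For $0\le j\le J$, the *$j$-clusters* are the components of the graph on $U$ that joins $u$ and $v$ if $\delta_j(u,v)<s_j$. The $0$-clusters are singletons. Each $(j-1)$-cluster lies in a $j$-cluster, its *parent*. Let $m_j$ be the number of $(j-1)$-clusters minus the number of $j$-clusters.

The $(j-1)$-clusters can be joined into their parents by $m_j$ paths, each of which has length less than $s_j$ outside $M_j$. Choose these paths by a fixed rule. Let $F_0=\emptyset$, and obtain $F_j$ from $F_{j-1}$ by adding their edges outside $M_j$. Then $M_j\cup F_j$ connects every $j$-cluster, and $\mathrm{len}(F_j)\le\sum_{b\le j}m_bs_b$. Consequently,
$$\sum_{j=1}^Jm_j\le|U|,\qquad\sum_{j=1}^J\frac{\mathrm{len}(F_j)}{s_j}\le2|U|.\tag{1}$$

For each $I\in\{L,2L,\dots,J\}$ there is a queue $Q_I$.

> **Algorithm 1.** At a tick of level $j$, compute the clusters and the sets $F_i$. Then:
>
> 1. In each $j$-cluster, choose a uniformly random point, its *center*, as its representative. For $i=j,\dots,1$, give each $(i-1)$-cluster a representative. Use the representative of its parent if the cluster contains it, and any point of the cluster otherwise.
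> 2. For $i=1,\dots,j$, consider the $m_i$ many $(i-1)$-clusters $C$ whose representative differs from that of their parent. Transfer the amount $x(C)$, as it was before the tick, from the former representative to the latter. Append these *stage-$i$ transfers* to $Q_I$, where $I=L\lceil i/L\rceil$.
> 3. Flush every queue $Q_I$ with $I\le j$.
> 4. Empty $M_i$ for all $i\le j$. Add $F_j$ to $M_i$ for all $i>j$.

Step 2 gathers the whole amount of each $j$-cluster at its center.

It remains to describe a flush of $Q_I$. The two ends of each transfer in $Q_I$ are connected in $M_I\cup F_I$. For a transfer of the present tick, this holds because both ends lie in one $I$-cluster. An older transfer comes from a tick of level below $I$. Its ends were connected in $M_I$ after that tick, and $M_I$ has not been emptied since.

So the net effect of $Q_I$ sums to zero on every component of $M_I\cup F_I$. In each component, list the ends of transfers in the order of an Euler tour of a spanning tree. Apply the net effect to $\hat x$ by one move between each two consecutive points of the list, and empty the queue. This uses
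$$\text{at most }2|Q_I|\text{ moves, of total length at most }2\,\mathrm{len}(M_I\cup F_I).\tag{2}$$

Each ingredient has its own purpose. The memory stops decisions at small scales from compounding into larger errors, as they do in greedy matching [14]. The random centers ensure that a request held by $\mathcal{OPT}$ misleads the algorithm at few levels on average. The queues ensure that the length of a remembered edge is paid for only once in every $L$ levels.

After the last arrival, a tick of level $J$ occurs almost surely. It makes $x=\hat x=0$, so by Lemma 3 all requests are then matched. Appendix B proves Lemma 3 and the following theorem.

**Theorem 5.** *Let $0<\varepsilon\le1/2$ and $1\le L\le1/\varepsilon$, and let groups cost $\mathrm{diam}_\delta^{1-\varepsilon}$. If some offline solution has total cost $C^*$, then Algorithm 1 satisfies*
$$\mathbb E[\mathrm{cost}^{space}]=O\Big(\frac{k^2}{\varepsilon L}\Big)C^*,\qquad\mathbb E[\mathrm{cost}^{time}]=O\big(k^2\,2^L\log^2(1/\varepsilon)\big)C^*,$$
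*with absolute constants.*

*Proof of the upper bounds in Theorem 1.* Run Algorithm 1 on the metric from Theorem 4, with $q=1-\varepsilon$. The optimal solution for $d$ gives $C^*\le(k-1)\,\mathrm{cost}_{\mathcal{OPT}}$.

(a) We may assume $\alpha\ge\sqrt2$. Raising $\alpha$ to this value preserves $\Delta_\alpha$ and changes $\Lambda$ by a constant factor. Take
$$\varepsilon=\max\{1-\log\alpha,\ 1/\log n\},\qquad L=\lceil\tfrac12\log(1/\varepsilon)\rceil.$$
Then $1/\varepsilon=\Theta(\Lambda)$, and the power of $n$ in Theorem 4 is at most $2$. Both factors in Theorem 5 are $O(k^2\Lambda/\log\Lambda)$.

(b) Take $\varepsilon=1/\log n$ and $L=\lceil\kappa\log n\rceil$, where $\kappa=\frac12\min\{1,\log\alpha-1\}$. The space factor in Theorem 5 is constant, and Theorem 4 multiplies it by $O(n^{\log\alpha-1})$. The time factor is $O(n^\kappa(\log\log n)^2)$, which is of lower order. ∎

## 8 Discussion

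Theorem 1 also settles the relaxation in which the right-hand side of $\Delta_H$ is multiplied by a fixed $c>1$. That axiom implies $\Delta_{2c}$. Conversely, the space of Theorem 3 with $q=\log(2c)$ satisfies it, because $(a+b)^q\le2^{q-1}(a^q+b^q)$. For fixed $k$, the optimal ratio under this relaxation is therefore $\Theta(n^{\log c})$, contrary to the expectation in [12].

We have not optimized the dependence on $k$. Our algorithm is randomized and knows the space. We leave open whether a deterministic algorithm can achieve a constant ratio for every $\alpha<2$, and whether the same threshold holds for bipartite matching with delays.

## Appendix A: Proof of Theorem 4

We use Frink's lemma [8]. It states that if a symmetric nonnegative function $\sigma$, vanishing exactly on the diagonal, satisfies $\sigma(u,z)\le2\max\{\sigma(u,v),\sigma(v,z)\}$, then every chain $u_0,\dots,u_t$ satisfies $\sigma(u_0,u_t)\le4\sum_i\sigma(u_{i-1},u_i)$.

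Define
$$\varphi(u,v)=\max\{d(u,v,\dots,v),\ d(v,u,\dots,u)\}.$$
Axiom $\Delta_\alpha$ with $i=1$ gives $\varphi(u,z)\le\alpha\max\{\varphi(u,v),\varphi(v,z)\}$. So Frink's lemma applies to $\varphi^{1/q_0}$, where $q_0=\log\alpha$.

Let $\delta$ be the shortest-path metric for the edge lengths $\varphi^{1/q}$. Then $\delta^q\le\varphi$. Conversely, a shortest path from $u$ to $v$ has fewer than $n$ edges. Let $\varphi_1,\varphi_2,\dots$ be their $\varphi$-values. Frink's lemma and the standard comparison of $\ell_p$-sums give
$$\varphi(u,v)\le4^{q_0}\Big(\sum_i\varphi_i^{1/q_0}\Big)^{q_0}\le\alpha^2\,n^{\max\{0,q_0-q\}}\,\delta(u,v)^q.$$

Now let $S\in V^k$, and let $\varphi(S)$ be the largest value of $\varphi$ on two points of $S$. Axiom $\mathcal S_H$ gives $\varphi(S)\le(k-1)d(S)$, which proves the left inequality.

For the right inequality, fix a point $a$ of $S$. For a sublist $A$ of $S$, let $d_A$ be the cost of $A$ padded with copies of $a$. Axioms $\Pi$ and $\Delta_\alpha$ give $d_{A\cup A'}\le\alpha\max\{d_A,d_{A'}\}$ for disjoint nonempty sublists. A singleton has $d_A\le\varphi(S)$. Repeated halving yields $d(S)\le\alpha^{\lceil\log k\rceil}\varphi(S)$. ∎

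## Appendix B: Competitiveness Analysis

We first prove Lemma 3. We then bound the cost of the algorithm by the time integral of $|U|$, and finally bound this integral by the offline cost.

### B.1 From Moves to Matchings

*Proof of Lemma 3.* Give each open request a nominal position, initially its location. *Carrying* a request from $u$ to $v$ changes its nominal position at an expense of $\delta(u,v)^q$. Whenever $k$ requests share a nominal position, match them. Since $\delta^q$ is a metric, a group costs at most the total expense of its members.

Let $y(v)<k$ be the number of open requests nominally at $v$. We maintain a forest on $V$ whose edges have labels $g(u,v)\in\{1,\dots,k-1\}$, with $g(v,u)=k-g(u,v)$, such that
$$y(v)\equiv\hat x(v)+\sum_{u\text{ adjacent to }v}g(v,u)\pmod k.$$
Arrivals and matches preserve this invariant. A move of a nonzero amount $a$ from $u$ to $v$ adds an edge with $g(u,v)=a$. If this closes a cycle, possibly of two parallel edges, add a constant modulo $k$ around the cycle so that some label vanishes. Then delete the edges whose labels vanish.

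Whenever an edge has $y(u)\ge g(u,v)$, carry $g(u,v)$ requests from $u$ to $v$ and delete the edge. All these steps preserve the invariant. Each edge is used at most once, by fewer than $k$ requests. This proves the bound on the space cost.

Consider a moment at which nothing can be carried, and a point $v$ with $\hat x(v)=0$.

- If $v$ is isolated, then $y(v)=0$.
- It is not a leaf, since otherwise $y(v)=g(v,u)$ for its neighbor $u$.
- If it has exactly two neighbors $u$ and $u'$, then $y(v)$ equals $g(v,u')-g(u,v)$ or this number plus $k$. The second value exceeds $g(v,u')$, so the first is the correct one.

Along a maximal path of points of the last kind, the values of $y$ telescope to a sum below $k$.

Let $z=|\mathrm{supp}\,\hat x|$. The forest has at most $z$ leaves, and hence at most $z$ points of degree three or more. Together with the support, these make at most $2z$ points, joined by at most $2z$ such paths. So at most $4kz$ requests are open. ∎

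### B.2 The Cost of the Algorithm

Fix a finite time horizon, and write $\langle X\rangle$ for the expected integral of a quantity $X$ up to that horizon. We use a basic property of Poisson processes. Suppose that a quantity grows at a level-$j$ tick by at most $X_j$ in conditional expectation, where $X_j$ is determined by the state before the tick. Then its expected total growth at ticks is at most $\sum_j\lambda_j\langle X_j\rangle$. All these expectations are finite, since $V$ is finite and the number of ticks has finite mean.

**Lemma 4.** *For every integer $1\le L'\le1/\varepsilon$,*
$$\sum_{1\le i\le J,\ L'\mid i}\Big\langle\frac{\mathrm{len}(M_i)}{s_i}\Big\rangle\le\frac{4}{\varepsilon L'}\langle|U|\rangle.$$

*Proof.* A tick of level $j<i$ adds at most $\mathrm{len}(F_j)$ to $\mathrm{len}(M_i)$, and $\lambda_j\le\theta/w_j$. The set $M_i$ is emptied at rate $\theta/w_i$. No more can be removed than was added, so
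$$\frac{\theta}{w_i}\langle\mathrm{len}(M_i)\rangle\le\sum_{j<i}\frac{\theta}{w_j}\langle\mathrm{len}(F_j)\rangle.$$
Equivalently,
$$\Big\langle\frac{\mathrm{len}(M_i)}{s_i}\Big\rangle\le\sum_{j<i}2^{-\varepsilon(i-j)}\Big\langle\frac{\mathrm{len}(F_j)}{s_j}\Big\rangle.$$
For fixed $j$, the coefficients over the multiples $i$ of $L'$ sum to at most $1/(1-2^{-\varepsilon L'})\le2/(\varepsilon L')$. Now apply (1). ∎

**Lemma 5.** *The expected price of all moves is $O(\theta\langle|U|\rangle/(\varepsilon L))$, and $\langle|\mathrm{supp}\,\hat x|\rangle=O(2^L\langle|U|\rangle)$.*

*Proof.* For all $t\ge0$ and $s>0$, we have $t^q\le s^q+t\,s^{-\varepsilon}$. Apply this with $s=s_{I-L}$. By (2) and $2^{\varepsilon L}\le2$, a flush of $Q_I$ has price at most
$$2|Q_I|\,w_{I-L}+4w_I\,\frac{\mathrm{len}(M_I\cup F_I)}{s_I}.$$

The first term charges at most $2w_i$ to each stage-$i$ transfer. These transfers are created at rate $\theta m_i/w_i$. By (1), the first terms total at most $2\theta\langle|U|\rangle$ in expectation.

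The queue $Q_I$ is flushed at rate $\theta/w_I$. By (1) and Lemma 4 with $L'=L$, the second terms total at most $4\theta(2+4/(\varepsilon L))\langle|U|\rangle$. This proves the first claim.

Comparing what leaves $Q_I$ with what enters it gives
$$\frac{\theta}{w_I}\langle|Q_I|\rangle\le\sum_{I-L<i\le I}\frac{\theta}{w_i}\langle m_i\rangle.$$
Hence $\sum_I\langle|Q_I|\rangle\le2^L\langle|U|\rangle$. The second claim follows from $|\mathrm{supp}\,\hat x|\le|U|+2\sum_I|Q_I|$. ∎

### B.3 The Potential

Fix an offline solution with space cost $S^*$ and time cost $T^*$. Almost surely, no tick coincides with an arrival or an offline match. Let $x^*(v)$ be the number of its open requests at $v$, and put
$$P=\{v:x^*(v)>0\},\qquad p=|P|,\qquad W=U\cup P,\qquad e=x-x^*\in\mathbb Z_k^V.$$
Then $\langle p\rangle\le T^*$, the entries of $e$ sum to zero, and $U\setminus P\subseteq\mathrm{supp}\,e\subseteq W$.

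Set $\rho(u,u)=0$, and for $u\ne v$ define
$$\rho(u,v)=\min_{0\le i\le J+1}\max\{s_i/8,\ \delta_i(u,v)\}.$$
This is a metric: for the triangle inequality, use the larger of the two minimizing indices. For $u\ne v$ we have $1/2\le\rho(u,v)\le\delta(u,v)$.

Call a multigraph on $V$ *valid* if all its degrees are even and $e$ sums to zero on each of its components. The *weight* of an edge $uv$ is $\rho(u,v)^q$. The potential $\Phi$ is the minimum weight of a valid multigraph. Initially $\Phi=0$.

Since $\rho^q$ is a metric, we can shortcut an Euler tour of each component. So the minimum is attained by a multigraph $E$ that consists of disjoint cycles covering exactly $\mathrm{supp}\,e$. A cycle may be a double edge. In particular, $E$ has at least $|U|-p$ edges.

Arrivals change neither $e$ nor $\rho$. When the offline solution matches a group $S$, adding a closed walk through its points keeps $E$ valid and costs at most $k\,\mathrm{diam}_\delta(S)^q$. Thus offline matches raise $\Phi$ by at most $kS^*$ in total.

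To analyze ticks, we extend the clusters to $W$. Join two points of $W$ if their $\delta_j$-distance is below $s_j/4$, or if both lie in $U$ and their $\delta_j$-distance is below $s_j$. Call the components *$j$-blocks*, and let $\nu_j$ be their number. The $0$-blocks are singletons, the blocks become coarser as $j$ grows, and every $j$-cluster lies in a $j$-block.

Consider a tick of level $j$. Clusters and blocks refer to the state before the tick, and a prime marks a quantity after it. Let $Z$ consist of $P$ and all the centers. For each $j$-block $D$, take a minimum spanning tree of $Z\cap D$ under $\rho'$. Let $Y_j$ be the total weight of these trees. Call an edge of $E$ *$j$-short* if its $\rho$-length is below $s_j/4$.

**Lemma 6.** *At a tick of level $j$, the increase of $\Phi$ is at most $2Y_j$ minus the weight of the $j$-short edges. Moreover, every edge of the spanning trees has $\rho'$-length at most $s_j/4$.*

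*Proof.* For $u\in U$, let $c(u)$ be the center of its $j$-cluster. For $u\in P\setminus U$, let $c(u)=u$. For every $i>j$, the set $M_i'$ contains $M_i\cup F_j$. Hence
$$\delta_i'\le\delta_i\qquad\text{and}\qquad\delta_i'(u,c(u))=0.\tag{3}$$

Suppose that the edge $uv$ is not short. Then $\rho(u,v)\ge s_{j+1}/8$, so the minimum defining $\rho(u,v)$ is attained at some $i>j$. Indeed, a minimizing index $i\le j$ can be replaced by $j+1$. By (3), we get $\rho'(c(u),c(v))\le\rho(u,v)$. Replace $uv$ by $c(u)c(v)$.

Suppose that $uv$ is short. Then the minimum is attained at some $i\le j$. So $\delta_j(u,v)<s_j/4$, and both ends lie in one $j$-block. Delete $uv$.

All remaining edges end in $Z$, and each block contains an even number of their ends. Add the spanning trees. Any even set of vertices of a tree is the set of odd-degree vertices of some subset of its edges. We can therefore make all degrees even by duplicating tree edges. The added weight is at most $2Y_j$.

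The vector $e'$ is supported on $Z$, and $e'(D)=e(D)$ for every block $D$. A component of the new multigraph that meets $Z$ consists of the points of $Z$ in some union of blocks, and no edge of $E$ leaves that union. So $e'$ sums to zero on it. The new multigraph is valid, which proves the first claim.

For the second claim, apply (3) with $i=j+1$. It gives $\rho'(u,c(u))\le s_j/4$ for all $u\in W$. It also gives $\rho'(c(u),c(v))\le s_j/4$ whenever $u$ and $v$ are joined in the definition of the $j$-blocks. Thus $Z\cap D$ is connected by edges of $\rho'$-length at most $s_j/4$, and its minimum spanning tree uses no longer edge. ∎

**Lemma 7.** $\ \sum_j\lambda_j\cdot(\text{weight of the }j\text{-short edges})\ge\theta(|U|-p)/8$.

*Proof.* Consider an edge of $\rho$-length $t$, and let $i$ be the least index with $s_i>4t$. Then $2\le i\le J$ and $s_i\le8t$. The edge is $j$-short for all $j\ge i$, so it contributes $\theta t^q/w_i\ge\theta/8$. There are at least $|U|-p$ edges. ∎

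### B.4 The Weight of the Spanning Trees

We must bound $\sum_j\lambda_j\mathbb E[Y_j]$ without a factor for the number of levels. The state before the tick is fixed in this subsection, and expectations are over the centers.

Call a block *marked* if it meets $P$, and let $\mu_b$ be the number of marked $b$-blocks. For $v\in U$, let $\ell(v)$ be the first level at which the block of $v$ is marked, or $\infty$ if there is none. If $\ell(v)$ is finite, let $\sigma(v)$ be the number of points of $U$ in that block. For $1\le b\le J$, define
$$\gamma_b=\mu_{b-1}-\mu_b+\sum_{v\in U:\ \ell(v)=b}\frac1{\sigma(v)}\ \ge0.$$
Call a $j$-cluster *bridged* if its $j$-block contains another $j$-cluster. Let $\beta_j$ be the number of bridged $j$-clusters.

**Lemma 8.** *We have $\sum_j\beta_j\le p$. For every $0<\eta\le1$, we have $\sum_b\gamma_b\le\eta|U|+(1+\ln(1/\eta))\,p$.*

*Proof.* Let $C$ be a bridged $j$-cluster. In the graph that defines the $j$-blocks, take a path with the fewest edges from $C$ to $U\setminus C$. Distinct clusters are at $\delta_j$-distance at least $s_j$. So the path has inner vertices, all outside $U$, and each of its steps is shorter than $s_j/4$.

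Some inner vertex $u\in P$ therefore has $\delta_j(u,C)\in[s_j/4,s_j/2)$. Every other cluster is farther than $s_j/2$ from $u$. Hence $u$ and $j$ determine $C$, and
$$\delta_j(u,U)\in[s_j/4,\ s_j/2).$$
The left-hand side does not increase with $j$, while $s_j$ doubles. So this holds for at most one $j$ for each $u$, which proves the first claim.

For the second claim, the differences $\mu_{b-1}-\mu_b$ sum to at most $\mu_0=p$. Assign each $v$ with finite $\ell(v)$ to a point of $P$ in its $\ell(v)$-block. Suppose that $t\ge1$ points are assigned to $u\in P$, and sort them by $\ell$. The blocks containing $u$ are nested, so the $i$-th point has $\sigma(v)\ge i$. These points contribute at most
$$1+\ln t\le\eta t+\ln(1/\eta).$$
Summing over $u\in P$ completes the proof. ∎

**Lemma 9.** *Let $h=\sum_{a=1}^J\mathrm{len}(M_a)/s_a$. Then*
$$\sum_j\lambda_j\mathbb E[Y_j]\le\theta\Big((B+3)\sum_b\gamma_b+4\sum_j\beta_j+8\cdot2^{-B}(h+2|W|)\Big).$$

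*Proof.* Fix $j$. For $1\le i\le j$, let $n_i$ be the number of components of the graph on $Z$ that joins points at $\delta$-distance below $s_i/4$. Each of these components lies in one $j$-block. Since $\rho'\le\delta$, the spanning trees have at most $n_i-\nu_j$ edges of $\rho'$-length at least $s_i/4$. By Lemma 6, all their edges have $\rho'$-length in $[s_1/4,s_j/4]$. An edge of length in $[s_i/4,s_{i+1}/4)$ weighs at most $w_i$. Therefore
$$Y_j\le\sum_{i=1}^jw_i(n_i-\nu_j).\tag{4}$$

To bound $n_i$, we look $B$ levels further down, at $a=\max\{i-B,0\}$. As for clusters, there is an edge set $G_a$ that connects every $a$-block, with $G_0=\emptyset$ and
$$\mathrm{len}(G_a)\le\mathrm{len}(M_a)+\sum_{b=1}^a(\nu_{b-1}-\nu_b)s_b.$$
In particular,
$$\sum_{a=1}^J\frac{\mathrm{len}(G_a)}{s_a}\le h+2|W|.\tag{5}$$

In each component of $G_a$, list the points of $Z$ along an Euler tour of a spanning tree. The gaps between consecutive points have total length at most $2\,\mathrm{len}(G_a)$. So at most $8\,\mathrm{len}(G_a)/s_i$ gaps have length $s_i/4$ or more, and
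$$n_i\le\#\{a\text{-blocks that meet }Z\}+8\,\mathrm{len}(G_a)/s_i.$$

The number of $a$-blocks that meet $Z$ is at most $\mu_a$ plus the number of centers $v$ with $\ell(v)>a$. An unmarked $j$-block is a single $j$-cluster and has exactly one center. So $\nu_j$ equals $\mu_j$ plus the number of centers with $\ell(v)>j$. Subtracting gives
$$n_i-\nu_j\le\mu_a-\mu_j+\#\{\text{centers }v:\ a<\ell(v)\le j\}+8\,\mathrm{len}(G_a)/s_i.$$

Bridged clusters supply $\beta_j$ centers. Now suppose that $\ell(v)\le j$ and that the $j$-cluster of $v$ is not bridged. This cluster contains all points of $U$ in its $j$-block, so it has at least $\sigma(v)$ points. Thus $v$ is a center with probability at most $1/\sigma(v)$. We obtain
$$\mathbb E[n_i]-\nu_j\le\sum_{b=a+1}^j\gamma_b+\beta_j+8\,\mathrm{len}(G_a)/s_i.\tag{6}$$

Insert (6) into (4), multiply by $\lambda_j$, and sum over $j$. We collect the three kinds of terms, using $q\ge1/2$.

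- The term $\gamma_b$ occurs for $i<b+B$ and $j\ge\max\{i,b\}$. Its coefficient is at most $\theta\sum_{i<b+B}w_i/w_{\max\{i,b\}}\le\theta\big(B+1/(2^q-1)\big)\le\theta(B+3)$.
- The coefficient of $\beta_j$ is $\lambda_j\sum_{i\le j}w_i\le\theta/(1-2^{-q})\le4\theta$.
- The last term of (6) vanishes for $i\le B$. For $i>B$ it equals $8\cdot2^{-B}\mathrm{len}(G_{i-B})/s_{i-B}$ and has coefficient $w_i\sum_{j\ge i}\lambda_j=\theta$. Inequality (5) bounds the sum of these terms. ∎

### B.5 Proof of Theorem 5

Choose $\eta=1/(64(B+3))$ in Lemma 8. By Lemmas 6–9 and $|W|\le|U|+p$, the expected rate at which ticks change $\Phi$ is at most
$$\theta\Big(-\frac{|U|}{8}+\frac{|U|}{32}+16\cdot2^{-B}(h+2|U|)+O(B\log B)\,p\Big).$$
Lemma 4 with $L'=1$ gives $\langle h+2|U|\rangle\le(5/\varepsilon)\langle|U|\rangle$. The choice of $B$ gives $80\cdot2^{-B}/\varepsilon\le1/32$.

The potential starts at zero, is never negative, and gains at most $kS^*$ from offline matches. Therefore
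$$0\le kS^*-\frac{\theta}{16}\langle|U|\rangle+O(\theta B\log B)\,T^*.$$
Since $\theta=1/B^2$, it follows that $\theta\langle|U|\rangle=O(kS^*+T^*)$.

By Lemmas 3 and 5, the costs up to the horizon satisfy
$$\mathbb E[\mathrm{cost}^{space}]=O\Big(\frac{k}{\varepsilon L}\Big)(kS^*+T^*),\qquad\mathbb E[\mathrm{cost}^{time}]=O(k\,2^LB^2)\,(kS^*+T^*).$$
These bounds do not depend on the horizon, so by monotone convergence they hold for the whole execution. Finally, $B=O(\log(1/\varepsilon))$ and $S^*+T^*=C^*$. ∎
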